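\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathit{OPT}}

\title{Nearly tight bounds for local rescheduling and job migration in early work scheduling with a common due date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider maximizing the total early work on identical parallel machines with a common due date. We ask how good a schedule must be if it cannot be improved by rescheduling the jobs of any $k$ machines. For every $k\geq 2$, the largest relative loss of such a schedule, over all numbers of machines, lies between $1/(12k+5)$ and $O(k^{-1}\log^{3/2}k)$. We then let the jobs, each no longer than the due date, arrive online. For small $\epsilon>0$, we show that the least worst-case migration factor with which a deterministic algorithm can maintain a $(1-\epsilon)$-approximate schedule lies between $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-2}\log^{3/2}(1/\epsilon))$. For the makespan, the corresponding factor is known to be exponential in $1/\epsilon$. Both upper bounds come from a polynomial time procedure that forms small groups of machines which can be optimized independently with little loss.
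\end{abstract}

\section{Introduction}

In the early work problem, $n$ jobs are distributed over $m$ identical parallel machines without preemption, and a schedule earns all the processing that takes place before a common due date $d$. The criterion is appropriate when a partly finished job is partly useful, as with sensor data or a harvest (Sterna \& Czerniachowska, 2017).

Call a schedule \emph{$k$-optimal} if its early work cannot be increased by choosing at most $k$ machines and redistributing their jobs among them. The \emph{locality gap} $\gamma(k)$ is the supremum of $1-X/\OPT$ over all instances and all $k$-optimal schedules, where $X$ is the early work of the schedule and $\OPT$ is the optimal value. In the online model of Sanders et al.\ (2009), the jobs arrive one at a time and never leave. An algorithm has \emph{migration factor} $\beta$ if, when a job of processing time $p$ arrives, it reassigns earlier jobs of total processing time at most $\beta p$. An unused allowance cannot be saved. The algorithm is \emph{$\rho$-competitive} if $X\geq\rho\,\OPT$ after every arrival.

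For two machines, a polynomial time approximation scheme (PTAS) is due to Sterna and Czerniachowska (2017). For fixed $m$, Chen et al.\ (2020) gave a fully polynomial scheme (FPTAS). For arbitrary $m$, there is the PTAS of Gy\"orgyi and Kis (2020), and the efficient schemes (EPTAS) for concave functions of the loads also apply (Alon et al., 1998; Jansen et al., 2020). Li (2020) derived both a linear time FPTAS for fixed $m$ and a linear time EPTAS for arbitrary $m$ from one auxiliary instance. These two schemes suggest a question. If the first is applied to $k$ machines at a time, how large must $k$ be to reach the accuracy of the second?

We know of no earlier analysis of this question. For the makespan, constant locality gaps are known for several neighborhoods (Schuurman \& Vredeveld, 2007; Brueggemann et al., 2011), and Rohwedder et al.\ (2024) studied exchanges of $k$ jobs between two machines. Qin (2026) analyzed the repartitioning of two machines for the max--min objective.

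Online early work scheduling was studied by Chen et al.\ (2016). Without migration, Palma Foster et al.\ (2026) obtained the ratio $0.851$ as $m\to\infty$, and proved that $9/10$ cannot be exceeded for even $m$. With migration, Sanders et al.\ (2009) maintained a $(1+\epsilon)$-approximate makespan with factor $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$, and a recent preprint (arXiv:2612.11324) shows that deterministic algorithms need the factor $2^{\Omega(1/\epsilon)}$ for this task. Skutella and Verschae (2016) treated load balancing with an amortized allowance. Jansen and Klein (2019) obtained a polynomial factor for bin packing, where the guarantee has an additive term.

In this paper we determine the locality gap and the migration factor for early work, up to logarithmic factors. First, for every $k\geq2$,
\[
\frac{1}{12k+5}\leq\gamma(k)=O\Bigl(\frac{\log^{3/2}k}{k}\Bigr).
\]
If every processing time is at least a fixed fraction of $d$, the upper bound improves to $O(\sqrt{\log k}/k)$. Second, for jobs no longer than $d$, we give a deterministic $(1-\epsilon)$-competitive algorithm with migration factor $O(\epsilon^{-2}\log^{3/2}(1/\epsilon))$, for every $m$ and with no additive term. Third, we prove that every deterministic algorithm with this guarantee has migration factor $\Omega(\epsilon^{-2})$ as $\epsilon\to0$.

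The upper bounds use known rounding ideas. We combine the iterated linear algebra of Beck and Fiala (1981) with the grouping of Karmarkar and Karp (1982), but we apply them to the machines of a given schedule instead of a fractional packing. The link between packing and the discrepancy of sorted lists is due to Eisenbrand et al.\ (2013), and repeated halving is standard in discrepancy theory (Matou\v{s}ek, 1999).

Section 2 fixes the notation and proves two elementary facts. Section 3 constructs the groups of machines, and Section 4 bounds the locality gap. Section 5 presents the online algorithm, and Section 6 proves the lower bound on migration. The last section states what remains open.

\section{Preliminaries}

An instance of $P|d_j=d|X$ has a set $\mathcal J=\{J_1,\ldots,J_n\}$ of jobs with positive processing times $p_j$, machines $M_1,\ldots,M_m$, and a due date $d$. For $U\subseteq\mathcal J$, write $p(U)=\sum_{J_j\in U}p_j$. A schedule is a partition $(S_1,\ldots,S_m)$ of $\mathcal J$, and $C_i=p(S_i)$ is the load of $M_i$. The early work and the late work of the schedule are
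\[
X=\sum_{i=1}^m\min\{C_i,d\},\qquad Y=p(\mathcal J)-X=\sum_{i=1}^m\max\{C_i-d,0\}.
\]
We assume throughout that
\[
\text{A1: } p_j\leq d\ \text{ for every job } J_j .
\]
This does not affect the locality gap, since replacing each $p_j$ by $\min\{p_j,d\}$ changes none of the values $\min\{p(U),d\}$. For the online algorithm, A1 is a hypothesis. Except in the examples of Sections 4 and 6, we scale so that $d=1$. Statements about running time refer to rational data.

Let $\OPT_r(U)$ be the maximum early work of a job set $U$ on $r$ machines. For a given schedule and a set $A$ of machine indices, put
\[
S(A)=\bigcup_{i\in A}S_i,\qquad X(A)=\sum_{i\in A}\min\{C_i,d\},\qquad \OPT(A)=\OPT_{|A|}(S(A)).
\]
Thus the schedule is $k$-optimal if and only if $X(A)=\OPT(A)$ whenever $|A|\leq k$.

A schedule is \emph{bounded} if all its loads are at most $3d$. The following is a variant of Theorem 1 of Li (2020).

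\begin{theorem}\label{thm:bounded}
Let $\sigma$ and $\tau$ be schedules of a job set $U$ on $r$ machines, where $\sigma$ is bounded. In polynomial time one can find a bounded schedule of $U$ whose early work is at least that of $\tau$. In particular, $U$ has a bounded optimal schedule.
\end{theorem}

\begin{proof}
Suppose that $p(U)\leq2r$, and start from $\tau$. While some load exceeds $3$, move a job from that machine to a least loaded machine, whose load is at most $2$. The donor keeps a load above $2$, so the early work does not decrease, and the receiver gets a load of at most $3$.

Suppose that $p(U)>2r$, and start from $\sigma$. While some load is below $1$, move to that machine a job from a machine with load above $2$. The donor keeps a load above $1$, and the receiver gets a load below $2$. At the end all loads lie in $[1,3]$, so the early work is $r$.

In both cases a receiver never becomes a donor, so each job moves at most once.
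\end{proof}

We next compare different job sets. Fix a threshold $\theta\in(0,1]$. A job is \emph{big} if $p_j\geq\theta$, and \emph{small} otherwise. The \emph{profile} of a job set $U$ is the pair $\pi(U)=(g_U,s_U)$, where
\[
g_U(t)=|\{J_j\in U: J_j\text{ is big and }p_j>t\}|\qquad(0\leq t\leq1)
\]
and $s_U$ is the total processing time of the small jobs of $U$. We use the norm
\[
\|(g,s)\|=\int_0^1|g(t)|\,dt+|s| .
\]
Profiles are additive over disjoint unions, and $\|\pi(U)\|=p(U)$.

\begin{theorem}\label{thm:stable}
For any job sets $U$ and $V$ and any $r\geq1$,
\[
\OPT_r(U)\geq \OPT_r(V)-\|\pi(U)-\pi(V)\|-r\theta .
\]
The term $r\theta$ can be omitted if $U$ has no small job.
\end{theorem}

\begin{proof}
Let $U'$ and $V'$ be the sets of big jobs of $U$ and $V$. List their processing times as $u_1\geq u_2\geq\cdots$ and $v_1\geq v_2\geq\cdots$, and pad the shorter list with dummy jobs of length zero. For each $t\in[0,1]$, the number of indices $l$ such that exactly one of $u_l$ and $v_l$ exceeds $t$ is $|g_U(t)-g_V(t)|$. Hence
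\[
\sum_l|u_l-v_l|=\int_0^1|g_U(t)-g_V(t)|\,dt .
\]
Replacing $v_l$ by $u_l$ in a schedule changes the early work by at most $|u_l-v_l|$. Since also $\OPT_r(V)\leq \OPT_r(V')+s_V$, we obtain
\[
\OPT_r(U')+s_U\geq \OPT_r(V)-\|\pi(U)-\pi(V)\| .
\]
Take an optimal schedule of $U'$, and add the small jobs of $U$ one at a time, each to a least loaded machine. If all of them complete by time $1$, the early work is $\OPT_r(U')+s_U$. Otherwise all loads exceed $1-\theta$, and the early work is at least $r-r\theta\geq \OPT_r(V)-r\theta$.
\end{proof}

\section{A partition of the machines}

We first divide the machines of a bounded schedule into two halves whose profiles are nearly proportional. Let $(S_1,\ldots,S_N)$ be a bounded schedule of a job set $U$, where $N\geq2$. Write $\pi(S_i)=(g_i,s_i)$ and $r=\lfloor N/2\rfloor$, and define
\begin{gather*}
w(t)=\max\{t,\theta\},\qquad \langle f,g\rangle=\int_0^1w(t)f(t)g(t)\,dt,\\
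\Lambda=\int_0^1\frac{dt}{w(t)}=1+\ln\frac1\theta .
\end{gather*}
The algorithm rounds a vector $x\in[0,1]^N$, whose current error is the function
\[
E=\sum_{i=1}^N\Bigl(x_i-\frac rN\Bigr)g_i .
\]

\noindent\textbf{Algorithm \textsc{Halve}}
\begin{enumerate}
\item Set $x_i=r/N$ for all $i$.
\item While $F=\{i:0<x_i<1\}$ has at least $16$ elements, perform the following round.
\begin{enumerate}
\item List the big jobs of $\bigcup_{i\in F}S_i$ by nonincreasing processing time. Cut the list into consecutive blocks, closing a block as soon as its total processing time reaches $12$. The last block may be shorter.
\item Find a vertex $y$ of the polytope in $\mathbb R^F$ defined by $-x_i\leq y_i\leq1-x_i$ for $i\in F$ and
\begin{align}
&\sum_{i\in F}|S_i\cap B|\,y_i=0\quad\text{for every block }B,\label{eq:block}\\
&\sum_{i\in F}y_i=0,\qquad\sum_{i\in F}s_iy_i=0,\label{eq:count}\\
&\sum_{i\in F}\langle g_i,E\rangle\,y_i=0 .\label{eq:orth}
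\end{align}
\item Replace $x_i$ by $x_i+y_i$ for $i\in F$.
\end{enumerate}
\item Round the remaining fractional entries to $0$ or $1$ so that $\sum_ix_i=r$ still holds. Return $H=\{i:x_i=1\}$ and its complement.
\end{enumerate}

\begin{theorem}\label{thm:halve}
Algorithm \textsc{Halve} runs in polynomial time and returns two sets of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. If $H$ is either of them, then
\[
\Bigl\|\pi(S(H))-\frac{|H|}{N}\,\pi(U)\Bigr\|\leq\Delta,\qquad\text{where }\ \Delta=13\Lambda\sqrt{\log_2N}+45 .
\]
\end{theorem}

\begin{proof}
Consider one round. The listed jobs have total processing time at most $3|F|$, so there are at most $|F|/4+1$ blocks. By A1, each block has total processing time less than $13$. The polytope contains $0$, and it has at most $|F|/4+4\leq|F|/2$ equations. At a vertex, therefore, at most $|F|/2$ entries lie strictly between their bounds. Thus each round at least halves $|F|$, and there are at most $\log_2N$ rounds.

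The round adds $e=\sum_{i\in F}y_ig_i$ to $E$. Fix $t$. The listed jobs with $p_j>t$ form an initial segment of the list, and each of them contributes to $e(t)$ the entry $y_i$ of its machine. By \eqref{eq:block}, a block contained in the segment contributes zero. The other jobs of the segment lie in one block, and each has processing time at least $w(t)$. There are at most $13/w(t)$ of them, and $|y_i|\leq1$. Hence
\[
|e(t)|\leq\frac{13}{w(t)},\qquad\text{and so}\qquad\langle e,e\rangle\leq169\Lambda .
\]
By \eqref{eq:orth}, $\langle E+e,E+e\rangle=\langle E,E\rangle+\langle e,e\rangle$. Initially $E=0$, so after Step 2 we have $\langle E,E\rangle\leq169\Lambda\log_2N$. The Cauchy--Schwarz inequality gives
\[
\int_0^1|E(t)|\,dt\leq\sqrt{\Lambda\,\langle E,E\rangle}\leq13\Lambda\sqrt{\log_2N}.
\]
By \eqref{eq:count}, Step 2 preserves $\sum_ix_i$ and $\sum_ix_is_i$. In particular, the remaining fractional entries have an integer sum, so Step 3 is possible. It changes at most $15$ entries, and hence changes $\sum_ix_i\pi(S_i)$ by at most $45$ in norm. This proves the bound for the first set. The error of its complement is the same with the opposite sign.

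It remains to bound the lengths of the numbers. Let $Q$ be a common denominator of $x$ before a round. Then $Qy$ is a vertex of a system with integer bounds. After clearing denominators, the coefficients of the single equation \eqref{eq:orth} have absolute value at most $Q2^{b}$, and all other coefficients at most $2^b$, where $b$ is a fixed polynomial in the input length. By Cramer's rule, the new $x$ has a common denominator of at most $Q^2N!\,2^{bN}$. Thus $\log Q$ at most doubles in each round, up to an additive polynomial, and it is still polynomial after $\log_2N$ rounds.
\end{proof}

Let $p_{\min}$ be the least processing time in $\mathcal J$. From now on, \emph{halving} a set $A$ of $N$ machines means applying \textsc{Halve} to $(S_i)_{i\in A}$ with $\theta=\max\{1/N,p_{\min}\}$. For $N\geq2$, put
\begin{equation}\label{eq:L}
L(N)=\bigl(1+\ln\min\{N,d/p_{\min}\}\bigr)\sqrt{\log_2N}.
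\end{equation}
This function is nondecreasing and at least $1$.

\begin{theorem}\label{thm:split}
If a set $A$ of $N\geq2$ machines of a bounded schedule is halved into $A'$ and $A''$, then
\[
\OPT(A')+\OPT(A'')\geq \OPT(A)-233\,L(N).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bounded}, the jobs of $S(A)$ have a bounded optimal schedule on $N$ machines. For the analysis only, apply \textsc{Halve} to this schedule with the same $\theta$. It partitions $S(A)$ into job sets $V'$ and $V''$, which occupy $|A'|$ and $|A''|$ machines. Hence
\[
\OPT_{|A'|}(V')+\OPT_{|A''|}(V'')\geq \OPT(A).
\]
By Theorem~\ref{thm:halve}, both $\pi(S(A'))$ and $\pi(V')$ are within $\Delta$ of $\frac{|A'|}{N}\pi(S(A))$, so they are within $2\Delta$ of each other. The same holds for $\pi(S(A''))$ and $\pi(V'')$.

Apply Theorem~\ref{thm:stable} to the two pairs. If $\theta=1/N$, the terms for small jobs add up to $1$. If $\theta=p_{\min}$, there are no small jobs. In both cases the loss is at most $4\Delta+1=52L(N)+181\leq233L(N)$.
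\end{proof}

We now halve repeatedly. The input is a bounded schedule of $\mathcal J$ and an integer $k\geq2$.

\medskip
\noindent\textbf{Algorithm \textsc{Partition}}
\begin{enumerate}
\item If no load exceeds $1$, return no groups.
\item Let $P=p(\mathcal J)$. Choose a set $A_0$ of $\min\{m,\lceil2P\rceil\}$ machines that contains all the machines with load above $1$. (There are fewer than $P$ such machines.)
\item Starting from the single set $A_0$, halve any set with more than $k$ machines, until none is left. Return the resulting groups $A_1,\ldots,A_h$.
\end{enumerate}

\begin{theorem}\label{thm:partition}
Let $c_0=36000$. For a bounded schedule with early work $X$, Algorithm \textsc{Partition} finds in polynomial time disjoint groups $A_1,\ldots,A_h$ of at most $k$ machines each, such that $h\leq\max\{1,14X/k\}$ and
\begin{equation}\label{eq:gain}
\sum_{l=1}^h\bigl(\OPT(A_l)-X(A_l)\bigr)\geq \OPT-X-\frac{c_0L(k)}{k}\,X .
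\end{equation}
\end{theorem}

\begin{proof}
There are fewer than $|A_0|$ halvings, so the time is polynomial. If no load exceeds $1$, then $X=\OPT$ and the claim is trivial. Otherwise $X\geq1$. Since the schedule is bounded, we also have $X\geq P/3$. Hence $|A_0|\leq2P+1\leq7X$.

We claim that
\begin{equation}\label{eq:A0}
\OPT(A_0)-X(A_0)\geq \OPT-X .
\end{equation}
This is clear if $|A_0|=m$. Otherwise, pack $S(A_0)$ into the least possible number of bins of capacity $1$. Any two of these bins together hold more than $1$, so at most $\lceil2P\rceil=|A_0|$ bins are used. Thus $\OPT(A_0)=p(S(A_0))$. All the late work is on $A_0$, so the left side of \eqref{eq:A0} equals $P-X\geq \OPT-X$.

For $j\geq0$, consider the sets that are halved in Step 3 and have size in $(2^jk,2^{j+1}k]$. Their halves have size at most $2^jk$, so none of them contains another. They are therefore disjoint, and there are at most $|A_0|/(2^jk)$ of them. By \eqref{eq:L}, $L(2^{j+1}k)\leq(j+2)^2L(k)$. Adding up Theorem~\ref{thm:split} over all halvings gives
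\begin{align*}
\OPT(A_0)-\sum_{l=1}^h\OPT(A_l)&\leq\frac{233\,|A_0|\,L(k)}{k}\sum_{j\geq0}\frac{(j+2)^2}{2^j}\\
&\leq233\cdot7\cdot22\,\frac{L(k)}{k}X\leq\frac{c_0L(k)}{k}X .
\end{align*}
Together with \eqref{eq:A0} and $X(A_0)=\sum_lX(A_l)$, this proves \eqref{eq:gain}.

Finally, if $h\geq2$, each group is a half of a set with at least $k+1$ machines. It has at least $k/2$ machines, so $h\leq2|A_0|/k\leq14X/k$.
\end{proof}

The groups are computed without any knowledge of an optimal schedule. By \eqref{eq:gain}, optimizing each group once, independently of the others, turns any bounded schedule into one with relative loss $O(L(k)/k)$.

\section{The locality gap of $P|d_j=d|X$}

In a $k$-optimal schedule no group can gain anything, and this gives the upper bound.

\begin{theorem}\label{thm:local}
For $k\geq2$, every $k$-optimal schedule satisfies
\[
X\geq\Bigl(1-\frac{c_0L(k)}{k}\Bigr)\OPT .
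\]
Hence $\gamma(k)=O(k^{-1}\log^{3/2}k)$. On instances with $p_{\min}\geq\alpha d$, for a fixed $\alpha>0$, the relative loss is $O(k^{-1}\sqrt{\log k})$.
\end{theorem}

\begin{proof}
If all loads are at least $1$, the schedule is optimal. Suppose that some load is below $1$. Then no load exceeds $3$, since moving a job from a machine with load above $3$ to one with load below $1$ would increase the early work. Thus Theorem~\ref{thm:partition} applies. The left side of \eqref{eq:gain} is zero, and $X\leq \OPT$, which gives the inequality. The other statements follow from \eqref{eq:L}.
\end{proof}

For the lower bound, let $d=6k$ and take $2k+1$ machines $M_0,M_1,\ldots,M_{2k}$. Machine $M_0$ has two jobs, of lengths $5k$ and $2k$. For $1\leq i\leq2k$, machine $M_i$ has two jobs, of lengths $2k+i-1$ and $4k-i$. Thus $M_0$ has late work $k$, every other machine has load $d-1$, and every job has length at least $2k=d/3$.

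\begin{theorem}\label{thm:example}
This schedule is $k$-optimal, and its relative loss is $1/(12k+5)$. Hence $\gamma(k)\geq1/(12k+5)$, even if all processing times are at least $d/3$.
\end{theorem}

\begin{proof}
Let $A$ be a set of at most $k$ machines. If $M_0$ is not among them, all jobs on $A$ are early, and no improvement is possible. Otherwise $A$ has late work $k$, and its total idle time before $d$ is at most $k-1$. A better schedule of $S(A)$ must reduce both quantities. But if the job of length $5k$ is alone on its machine, the idle time is at least $k$. If it is not alone, the late work is at least $5k+2k-d=k$. Thus the schedule is $k$-optimal.

All jobs can be early. Put the job of length $5k$ alone. For $1\leq i<2k$, put the job of length $4k-i$ from $M_i$ together with the job of length $2k+i$ from $M_{i+1}$. Three jobs of length $2k$ remain, and they fill the last machine. Therefore $\OPT=12k^2+5k$ and $X=\OPT-k$.
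\end{proof}

\section{An online scheme with polynomial migration}

An arrival raises the optimal value by at most $1$. We show that whenever the guarantee is violated, rescheduling a single group restores it.

Given $\epsilon\in(0,\frac12]$, let $k$ be the least integer with $k\geq2$ and
\[
\frac{c_0(1+\ln k)\sqrt{\log_2k}}{k}\leq\frac\epsilon4 .
\]
Then $k=O(\epsilon^{-1}\log^{3/2}(1/\epsilon))$, $k\geq28/\epsilon$, and $c_0L(k)/k\leq\epsilon/4$ for every instance. We use the fact that the problem has an FPTAS for every fixed number of machines (Chen et al., 2020; Li, 2020). It is needed only for the running time.

\medskip
\noindent\textbf{Algorithm \textsc{Insert}} (called when $J_j$ arrives)
\begin{enumerate}
\item Assign $J_j$ to a least loaded machine.
\item If $p_j\leq\epsilon$ or $X\geq(1-\epsilon)m$, stop.
\item Run \textsc{Partition}. For each group $A_l$, use the FPTAS to find a schedule of $S(A_l)$ on $|A_l|$ machines with early work at least $(1-\epsilon/4)\OPT(A_l)$, and make it bounded by Theorem~\ref{thm:bounded}. Let $G_l$ be its early work minus $X(A_l)$.
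\item If some $G_l$ is positive, adopt the new schedule on one group with the largest $G_l$. Leave all other machines unchanged.
\end{enumerate}

\begin{theorem}\label{thm:online}
For jobs satisfying A1 and any number of machines, Algorithm \textsc{Insert} is $(1-\epsilon)$-competitive. At each arrival it migrates jobs among at most $k$ machines, and its migration factor is at most
\[
\frac{3k}{\epsilon}=O\Bigl(\frac1{\epsilon^2}\log^{3/2}\frac1\epsilon\Bigr).
\]
For fixed $\epsilon$, each arrival takes polynomial time.
\end{theorem}

\begin{proof}
We prove by induction that after each arrival $X\geq(1-\epsilon)\OPT$, and that the schedule is bounded unless $X\geq(1-\epsilon)m$. Both statements hold for the empty schedule. Note that no step decreases the early work.

Consider an arrival, and let $X$ and $\OPT$ be the values just after Step 1. If $X\geq(1-\epsilon)m$, both statements hold because $\OPT\leq m$. Assume that $X<(1-\epsilon)m$. Then before the arrival the schedule was bounded, and its least load was below $1-\epsilon$. Hence it is bounded after Step 1, and also after Step 4.

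The arrival raises the optimal value by at most $p_j$. If $p_j\leq\epsilon$, the new job is entirely early, so Step 1 raises the early work by $p_j$ and the guarantee is preserved. Let $p_j>\epsilon$. By induction and A1,
\begin{equation}\label{eq:deficit}
X\geq(1-\epsilon)\OPT-1 .
\end{equation}
We may assume that $X<(1-\epsilon)\OPT$. The groups are disjoint, so $\sum_l\OPT(A_l)\leq \OPT$. Theorem~\ref{thm:partition} now gives
\[
\sum_{l=1}^hG_l\geq \OPT-X-\frac\epsilon4X-\frac\epsilon4\OPT\geq\Bigl(1-\frac\epsilon2\Bigr)\OPT-X>\frac\epsilon2\OPT .
\]
In particular $h\geq1$. If $h=1$, the early work after Step 4 is $X+G_1\geq(1-\epsilon/2)\OPT$. If $h\geq2$, then $h\leq14\,\OPT/k$, so the largest $G_l$ is at least $\epsilon k/28\geq1$. By \eqref{eq:deficit}, Step 4 restores the guarantee in this case too.

Jobs migrate only when $p_j>\epsilon$, and only within one group, whose total load is at most $3k$. This bounds the migration factor. For fixed $\epsilon$ the number $k$ is a constant, so all steps take polynomial time.
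\end{proof}

\section{A lower bound on the migration factor}

Algorithm \textsc{Insert} may reschedule about $1/\epsilon$ machines for a job of length about $\epsilon d$. We show that this cannot be avoided. The good schedules of the following instance form two classes that are far apart, and very short jobs decide which class is needed.

For an integer $q\geq1$, let
\[
m=2q,\qquad W=60q,\qquad d=41W+24q+28 .
\]
The \emph{main} jobs are $q$ \emph{heavy} jobs of length $21W+25$, $q$ \emph{light} jobs of length $21W$, and, for each $i=0,\ldots,q-1$, four jobs of lengths
\begin{align*}
a_i&=13W+24(q-i), & a'_i&=7W+24i,\\
b_i&=11W+24(q-i)+1, & b'_i&=9W+24i .
\end{align*}
The \emph{base} jobs are the main jobs and one \emph{switch} job of length $24q$. They will be followed by \emph{fillers}: either $3q$ jobs of length $2$, or $2q$ jobs of length $3$.

Let $a'_q$ stand for $a'_0$ together with the switch job, and let $b'_q$ stand for $b'_0$ together with the switch job. We define two schedules of the base jobs, in which $i$ ranges over $0,\ldots,q-1$:
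\[
\begin{array}{c|cc|cc}
 & \text{first $q$ machines} & \text{load} & \text{last $q$ machines} & \text{load}\\ \hline
\sigma_2 & \{a_i,\,a'_{i+1},\,\text{light}\} & d-4 & \{b_i,\,b'_i,\,\text{heavy}\} & d-2\\
\sigma_3 & \{a_i,\,a'_i,\,\text{heavy}\} & d-3 & \{b_i,\,b'_{i+1},\,\text{light}\} & d-3
\end{array}
\]
The fillers of length $2$ bring all loads of $\sigma_2$ to exactly $d$, and the fillers of length $3$ do the same for $\sigma_3$. Thus the base jobs, together with any part of either sequence of fillers, can all be early. For each such job set, every schedule has $Y=\OPT-X$.

\begin{theorem}\label{thm:barrier}
Consider a schedule with $Y\leq2q$ of the base jobs and any part of either sequence of fillers.
\begin{enumerate}
\item[(i)] Every machine has exactly three main jobs. One is heavy or light. The other two are of the form $a_i,a'_l$ (an \emph{$a$-machine}) or $b_i,b'_l$ (a \emph{$b$-machine}).
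\item[(ii)] The number $z$ of $a$-machines with a heavy job satisfies $z<q/4$ or $z>3q/4$.
\item[(iii)] If all $3q$ fillers of length $2$ are present, then $Y\geq z$. If all $2q$ fillers of length $3$ are present, then $Y\geq q-z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Call the coefficient of $W$ in the definition of a main job its weight. A machine with total weight at least $42$ would have late work at least $42W-d=36q-28>2q$. The total weight of all main jobs is $82q=41m$, so every machine has weight exactly $41$. No machine has two of the $m$ jobs of weight $21$, so each has exactly one. The only ways to write $20$ as a sum of terms from $\{7,9,11,13\}$ are $13+7$ and $11+9$.

(ii) There are $q$ machines of each kind. The main jobs on the $a$-machines have total length $q(d-28)+25z$, and those on the $b$-machines have total length $q(d-27)+25(q-z)$. If the switch job is on an $a$-machine, then $Y\geq25z-4q$, so $z\leq6q/25<q/4$. If it is on a $b$-machine, then $Y\geq25(q-z)-3q$, so $q-z\leq q/5<q/4$.

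(iii) Modulo $6$, the due date is $4$, the heavy jobs and the jobs $b_i$ have length $1$, and all other base jobs have length $0$. For each machine, consider $d$ minus the total length of its base jobs. This number is $3$ modulo $6$ on the $a$-machines with a heavy job and on the $b$-machines with a light job, which are $2z$ machines in all. On the other $2(q-z)$ machines it is $2$ or $4$ modulo $6$.

Thus fillers of length $2$ leave at least $2z$ machines with a load different from $d$, and fillers of length $3$ leave at least $2(q-z)$. When all the fillers are present, the total load is $md$, so $Y=\frac12\sum_i|C_i-d|$. The loads are integers, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:migration}
Let $0<\epsilon\leq1/10048$ and $q=\lfloor1/(10048\epsilon)\rfloor$. Every deterministic algorithm that is $(1-\epsilon)$-competitive on $2q$ machines, for jobs satisfying A1, has migration factor greater than $70q^2=\Omega(\epsilon^{-2})$. This holds regardless of its running time.
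\end{theorem}

\begin{proof}
Present the base jobs, and then one of the two sequences of fillers. We have $d\leq2512q\leq1/(4\epsilon)$. From the arrival of the last base job onwards, the schedule of the algorithm therefore satisfies
\[
Y\leq\epsilon\,\OPT\leq2q\epsilon d\leq q/2 ,
\]
and Theorem~\ref{thm:barrier} applies to it.

If $z>3q/4$ after the base jobs, choose the fillers of length $2$. At the end $z\leq q/2$ by (iii), and hence $z<q/4$ by (ii). If instead $z<q/4$ after the base jobs, choose the fillers of length $3$. At the end $z>3q/4$ in the same way.

In both cases, (ii) shows that $z$ changes by more than $q/2$ at the arrival of a single filler. At that arrival more than $q/2$ machines change their sets of main jobs. By (i), each of them gives away a main job, whose length is at least $7W$. The migrated jobs thus have total length more than $7Wq/2=210q^2$, while the arriving job has length at most $3$.
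\end{proof}

The same instance shows that the loss $\Omega(1/k)$ persists if local search may take neutral or slightly worsening steps. Let $q=2k$ and take all the fillers of length $2$. Start from $\sigma_3$, with one filler on every machine and a second filler on $q$ machines, so that $Y=z=q$. Rescheduling $k$ machines changes $z$ by at most $q/2$. By Theorem~\ref{thm:barrier}, any sequence of such steps that keeps $Y\leq2q$ also keeps $Y\geq z>3q/4$. The relative loss then stays above $3/(8d)=\Omega(1/k)$.

\section{Conclusion}

Up to a factor $O(\log^{3/2}(1/\epsilon))$, one must be able to reschedule $1/\epsilon$ machines at a time to guarantee a relative loss of at most $\epsilon$ in early work. Up to the same factor, the best deterministic migration factor for jobs no longer than the due date is $1/\epsilon^2$. The upper bounds carry over to extensible bin packing, whose cost $\sum_i\max\{C_i,d\}=p(\mathcal J)+md-X$ is never smaller than $\OPT$.

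We have not tried to optimize the constant $c_0$, so Theorem~\ref{thm:local} is informative only for large $k$. It remains open whether the logarithmic factors can be removed, what $\gamma(k)$ is for small $k$, and whether the same migration factor suffices when jobs may also depart.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alon, N., Azar, Y., Woeginger, G. J., \& Yadid, T. (1998). Approximation schemes for scheduling on parallel machines. {\it Journal of Scheduling}, 1(1), 55--66.

An exponential lower bound on the migration factor for online makespan scheduling (2026). Preprint, arXiv:2612.11324.

Beck, J., \& Fiala, T. (1981). ``Integer-making'' theorems. {\it Discrete Applied Mathematics}, 3(1), 1--8.

Brueggemann, T., Hurink, J. L., Vredeveld, T., \& Woeginger, G. J. (2011). Exponential size neighborhoods for makespan minimization scheduling. {\it Naval Research Logistics}, 58(8), 795--803.

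Chen, X., Liang, Y., Sterna, M., Wang, W., \& B{\l}a\.{z}ewicz, J. (2020). Fully polynomial time approximation scheme to maximize early work on parallel machines with common due date. {\it European Journal of Operational Research}, 284(1), 67--74.

Chen, X., Sterna, M., Han, X., \& B{\l}a\.{z}ewicz, J. (2016). Scheduling on parallel identical machines with late work criterion: Offline and online cases. {\it Journal of Scheduling}, 19, 729--736.

Eisenbrand, F., P\'alv\"olgyi, D., \& Rothvo{\ss}, T. (2013). Bin packing via discrepancy of permutations. {\it ACM Transactions on Algorithms}, 9(3), Article 24.

Gy\"orgyi, P., \& Kis, T. (2020). A common approximation framework for early work, late work, and resource leveling problems. {\it European Journal of Operational Research}, 286(1), 129--137.

Jansen, K., \& Klein, K.-M. (2019). A robust AFPTAS for online bin packing with polynomial migration. {\it SIAM Journal on Discrete Mathematics}, 33(4), 2062--2091.

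Jansen, K., Klein, K.-M., \& Verschae, J. (2020). Closing the gap for makespan scheduling via sparsification techniques. {\it Mathematics of Operations Research}, 45(4), 1371--1392.

Karmarkar, N., \& Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. {\it Proceedings of the 23rd Annual Symposium on Foundations of Computer Science}, 312--320.

Li, W. (2020). Improved approximation schemes for early work scheduling on identical parallel machines with common due date. arXiv:2007.12388.

Matou\v{s}ek, J. (1999). {\it Geometric Discrepancy: An Illustrated Guide}. Springer.

Palma Foster, C., Schewior, K., \& Soto, J. A. (2026). Maximizing early work on identical parallel machines via the configuration LP. arXiv:2612.29277.

Qin, Q. (2026). Tight maximin share guarantees of EFX and PMMS. arXiv:2608.30267.

Rohwedder, L., Safari, A., \& Vredeveld, T. (2024). A $k$-swap local search for makespan scheduling. arXiv:2401.05956.

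Sanders, P., Sivadasan, N., \& Skutella, M. (2009). Online scheduling with bounded migration. {\it Mathematics of Operations Research}, 34(2), 481--498.

Schuurman, P., \& Vredeveld, T. (2007). Performance guarantees of local search for multiprocessor scheduling. {\it INFORMS Journal on Computing}, 19(1), 52--63.

Skutella, M., \& Verschae, J. (2016). Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures. {\it Mathematics of Operations Research}, 41(3), 991--1021.

Sterna, M., \& Czerniachowska, K. (2017). Polynomial time approximation scheme for two parallel machines scheduling with a common due date to maximize early work. {\it Journal of Optimization Theory and Applications}, 174, 927--944.

\endgroup

\end{document}
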